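\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf The Exact Information Flow of Gaussian Watermarking\\ Against Causal Attacks with Bounded Watermark Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how detectable an attack on a watermarked control system must be when the watermark is only partly secret. We consider a linear Gaussian plant with a steady state Kalman filter, linear feedback, and an IID Gaussian watermark. Weerakkody, Sinopoli, Kar and Datta measure detectability by a Kullback--Leibler divergence rate, the information flow, and bound it below by a constant $\epsilon$ for a replay attack on a stable controller. We drop the stability assumption and allow every causal attack whose reported outputs carry at most $\kappa$ nats per step about the watermark. We prove that the least asymptotic information flow is the value $\cE(\kappa)$ of a finite dimensional convex program. When finite, it is attained by a linear Gaussian attack that overwrites all sensors. One test statistic achieves every false alarm exponent below $\cE(\kappa)$ against all causal attacks that obey the leakage bound with probability tending to one, and no detector achieves a larger exponent. For a stable controller, $\cE(\kappa)=\epsilon-2\sqrt{\epsilon\kappa}+O(\kappa)$ as $\kappa\to0$. We also find exactly the leakage rates at which $\cE$ is infinite and those at which it is zero.
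\end{abstract}

\section{Introduction}
An adversary who controls the sensors of a cyber physical system can hide its actions behind plausible measurements. Physical watermarking \cite{Mo09,Mo14,Mo15} counters this threat. The defender adds a secret random signal to the control input and checks that the measurements respond to it. The watermark, however, travels over a network and moves a physical plant, so an adversary may learn part of it. A guarantee for watermarking should say how much protection then remains.

Weerakkody, Sinopoli, Kar and Datta \cite{WSKD}, building on \cite{Bai}, quantify detectability by the \emph{information flow}, the Kullback--Leibler (KL) divergence per step between the attacked and the normal outputs. Their watermarking theorem says that if the controller matrix $\mathcal{A}$ is stable, then almost surely the asymptotic flow of a replay attack is at least
\begin{equation}
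\epsilon=\tfrac12\tr(\mathcal{P}^{-1}C\Sigma C^\top),\quad
\Sigma=\mathcal{A}\Sigma\mathcal{A}^\top+B\mathcal{Q}B^\top, \label{eq:eps}
\end{equation}
in the notation of Section \ref{sec:model}. Later work computes KL divergences and detection delays for replayed data and for specified Gaussian forgeries \cite{Naha1,Naha2}. Dynamic watermarking \cite{SK} treats arbitrary sensor attacks, with a guarantee on the power of undetected distortion rather than an error exponent. Watermarks against an adversary who reads a fixed subset of the inputs are designed in \cite{WMS}. To our knowledge, the least flow of a causal adversary with a given amount of information about the watermark has not been determined. We determine it for the linear Gaussian loop of \cite{WSKD}.

First, in Section \ref{sec:flow}, we state the main theorem. Among causal attacks whose outputs carry at most $\kappa$ nats per step about the watermark, the least asymptotic flow is the value $\cE(\kappa)$ of a log-determinant program. The attacks may be nonlinear, randomized, nonergodic and dependent on the horizon. The controller need not be stable.

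Next, in Section \ref{sec:passive}, we prove the lower bound by constructing one test statistic that works against all these attacks. In Section \ref{sec:stealthy} we construct an attack on all sensors that meets the bound. Thus $\cE(\kappa)$ is also the optimal false alarm exponent when the leakage bound holds with probability tending to one.

Finally, in Section \ref{sec:active}, we describe $\cE$. For a stable controller $\cE(0)=\epsilon$. The bound of \cite{WSKD} is therefore the endpoint of an exact tradeoff, and a small leak $\kappa$ lowers it by about $2\sqrt{\epsilon\kappa}$. We also identify the leakage rates at which $\cE$ is infinite and at which it vanishes.

The closest results come from information theory. Authentication is cast as hypothesis testing in \cite{Maurer}, and the KL-optimal forgery from a fixed Gaussian side observation is found in \cite{Ferrante} for a static problem. At zero leakage, the least flow averaged over the watermark is a normalized umlaut information. Girardi et al.\ \cite{Umlaut} compute this quantity for Gaussian vectors and give its testing interpretation for memoryless pairs, so the averaged form of $\cE(0)=\epsilon$ can be derived from their work. For a memoryless channel, minimizing a divergence under a mutual information constraint gives the sphere packing exponent \cite{Shannon,Blahut}, and $\cE$ is a causal counterpart for a channel with a state. Our parametrization by an error covariance, and the form of our attack as a linear sensor followed by a Kalman filter, are adapted from sequential rate distortion theory \cite{Tanaka}. The main new tool is Lemma \ref{lem:path}, an inequality between detection and leakage that holds along almost every sample path.

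Sections \ref{sec:model} and \ref{sec:attack} give the system and attack models, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
Logarithms are natural, $\rho(\cdot)$ is the spectral radius, and $\varphi_W$ is the density of $\mathcal{N}(0,W)$. The plant is
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $u_k\in\mathbb{R}^p$ and $y_k\in\mathbb{R}^m$. The variables $w_k\sim\mathcal{N}(0,Q)$, $v_k\sim\mathcal{N}(0,R)$ and $x_0\sim\mathcal{N}(\hat x_{0|-1},P)$ are independent, and $R\succ0$. The Kalman filter is in steady state, meaning that $P$ solves its algebraic Riccati equation. With $\mathcal{P}=CPC^\top+R$ and $K=PC^\top\mathcal{P}^{-1}$, the defender computes
\begin{align*}
z_k&=\mathcal{P}^{-1/2}(y_k-C\hat x_{k|k-1}),\\
\hat x_{k|k}&=\hat x_{k|k-1}+K\mathcal{P}^{1/2}z_k,\\
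u_k&=L\hat x_{k|k}+\mathcal{Q}^{1/2}\omega_k,\\
\hat x_{k+1|k}&=A\hat x_{k|k}+Bu_k .
\end{align*}
Here $\mathcal{Q}\succeq0$ is the watermark covariance. The sequence $\omega=(\omega_k)_{k\ge0}$ is IID $\mathcal{N}(0,I_p)$, independent of $(x_0,w,v)$, and known to the defender. In normal operation the residues $z_k$ are IID $\mathcal{N}(0,I_m)$ and independent of $\omega$.

Let $\mathcal{A}=(A+BL)(I-KC)$. We call the controller stable if $\rho(\mathcal{A})<1$. We assume throughout that
\begin{equation*}
\mathcal{G}(\zeta)=\mathcal{P}^{-1/2}C(\zeta I-\mathcal{A})^{-1}B\mathcal{Q}^{1/2}
\end{equation*}
is not identically zero, since otherwise the watermark has no effect on the outputs. Let $(F,G,H)$ be a minimal realization of $\mathcal{G}$, of dimension $d$. Then $(F,G)$ is controllable, $(F,H)$ is observable, and every eigenvalue of $F$ is an eigenvalue of $\mathcal{A}$.

We separate the contributions of $y$ and $\omega$ to the residue. Put $\check x_0=\hat x_{0|-1}$, $\check x_{k+1}=\mathcal{A}\check x_k+(A+BL)Ky_k$, and $r_k=\mathcal{P}^{-1/2}(y_k-C\check x_k)$. For any received sequence, linearity gives
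\begin{equation}
z_k=r_k-H\xi_k,\quad \xi_{k+1}=F\xi_k+G\omega_k,\quad \xi_0=0. \label{eq:red}
\end{equation}
For each $k$, the map $y_{0:k}\mapsto r_{0:k}$ is an affine bijection that does not involve $\omega$.

The proofs use only \eqref{eq:red} and the normal law of the residues. They therefore also cover a colored watermark obtained from $\omega$ by a finite dimensional causal linear time invariant filter started at rest. In that case the filter replaces $\mathcal{Q}^{1/2}$ in $\mathcal{G}$.

\section{Attack Model}\label{sec:attack}
From time $0$ the adversary may add inputs to the plant and overwrite sensors. From now on $y_k$ denotes the value the defender receives. The adversary may know the model, the controller and the detector, but cannot foresee the watermark.

\begin{definition}
A \emph{causal attack} assigns to each horizon $T$ a random sequence $y_{0:T}$, defined on a common probability space with $\omega$, such that for every $k\le T$ the sequence $(\omega_j)_{j\ge k}$ is independent of $(y_{0:k},\omega_{0:k-1})$.
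\end{definition}

The sequences for different horizons need not be related. Any strategy based on past inputs, past and present true outputs, and private randomness is causal. This includes all admissible attacks of \cite{WSKD}.

Let $\mathbb{D}^a_T$ be the conditional law of $y_{0:T}$ given $\omega$ under the attack. We measure its dependence on the watermark by comparing it with a \emph{reference law} $\mu_T$, by which we mean any law for $y_{0:T}$ that does not depend on $\omega$. Write
\begin{equation*}
\mathcal{L}_T=\frac{D_{KL}(\mathbb{D}^a_T\|\mu_T)}{T+1},\qquad
i_T=\log\frac{d\mathbb{D}^a_T}{d\mu_T}(y_{0:T}).
\end{equation*}

\begin{definition}\label{def:leak}
Let $\kappa\ge0$. A causal attack has
\begin{enumerate}
\item \emph{leakage} at most $\kappa$ if, for some reference laws, $\limsup_T\mathcal{L}_T\le\kappa$ almost surely;
\item \emph{mean leakage} at most $\kappa$ if the mutual information satisfies $\limsup_T \mathsf{I}(\omega;y_{0:T})/(T+1)\le\kappa$;
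\item \emph{typical leakage} at most $\kappa$ if, for some reference laws with $\mathbb{D}^a_T\ll\mu_T$ almost surely, $\Pr(i_T>(T+1)(\kappa+\delta))\to0$ for every $\delta>0$.
\end{enumerate}
\end{definition}

These versions correspond to almost sure statements, statements in mean, and statements about detection. Recall that $\mathsf{I}(\omega;y_{0:T})\le(T+1)\E\mathcal{L}_T$, with equality when $\mu_T$ is the marginal law of $y_{0:T}$.

A replay of data independent of $\omega$ has leakage $0$ in all three senses. More generally, suppose that $y_{0:T}$ is a function of a seed independent of $\omega$ and of a message from a fixed set of at most $e^{\kappa(T+1)}$ elements. The message could be the transcript sent by malware inside the controller. Let $\mu_T$ be the law obtained by substituting an independent uniform message. Then $\mathbb{D}^a_T\le e^{\kappa(T+1)}\mu_T$, so all three conditions hold. Likewise, by data processing, an adversary whose observations carry information about $\omega$ at rate at most $\kappa$, and who computes $y$ from them, has mean leakage at most $\kappa$.

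\section{Information Flows under Leakage}\label{sec:flow}
Let $\mathbb{D}^0_T$ be the conditional law of $y_{0:T}$ given $\omega$ in normal operation. The information flow of \cite{WSKD} is
\begin{equation*}
IF_T=\frac{1}{T+1}D_{KL}(\mathbb{D}^a_T\|\mathbb{D}^0_T)\in[0,\infty].
\end{equation*}
It is a function of the realized watermark.

For a $d\times d$ matrix $X\succ0$ define
\begin{equation*}
\Pi(X)=FXF^\top+GG^\top,\quad
\psi(X)=\frac12\log\frac{\det\Pi(X)}{\det X}.
\end{equation*}
Controllability implies that $[F\ \,G]$ has full row rank, so $\Pi(X)\succ0$. Let $J=\left[\begin{smallmatrix}-H\\ I_d\end{smallmatrix}\right]$ and define
\begin{align}
\cE(\kappa)=\inf\ \ &\tfrac12\,(\tr Z-m-\log\det V)\label{eq:prog}\\
\text{s.t.}\ \ &\Omega:=\begin{bmatrix}Z&Y\\Y^\top&\Pi(X)\end{bmatrix}\succeq\begin{bmatrix}V&0\\0&0\end{bmatrix},\label{eq:c1}\\
&\Omega\succeq JXJ^\top,\label{eq:c2}\\
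&\psi(X)\le\kappa.\nonumber
\end{align}
The variables are $X\succ0$, symmetric $m\times m$ matrices $Z$ and $V\succ0$, and $Y\in\mathbb{R}^{m\times d}$. The infimum of the empty set is $\infty$. Since \eqref{eq:c2} forces $X\preceq\Pi(X)$, we have $\cE(\kappa)=\infty$ for $\kappa<0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the system of Section \ref{sec:model}, with no assumption on $\rho(\mathcal{A})$, and let $\kappa\ge0$.

(i) Every causal attack with leakage at most $\kappa$ satisfies
\begin{equation*}
\liminf_{T\to\infty}IF_T\ge\cE(\kappa)\quad\text{almost surely.}
\end{equation*}
Every causal attack with mean leakage at most $\kappa$ satisfies $\liminf_T\E[IF_T]\ge\cE(\kappa)$.

(ii) If $\cE(\kappa)<\infty$, there is a causal linear Gaussian attack, overwriting all sensors, which has leakage at most $\kappa$ in all three senses and for which $IF_T\to\cE(\kappa)$ almost surely and in mean.
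\end{theorem}

Part (i) is proved in Section \ref{sec:passive} and part (ii) in Section \ref{sec:stealthy}. Both need some properties of the program. Call $(a,\tau)$ a \emph{minorant} if $\tau>0$ and $\cE(\kappa)\ge a-\tau\kappa$ for all $\kappa$.

\begin{lemma}\label{lem:prog}
(a) The program \eqref{eq:prog} is convex. It is feasible if and only if some $X\succ0$ satisfies $X\preceq\Pi(X)$ and $\psi(X)\le\kappa$.

(b) $\cE$ is convex and nonincreasing. For $\kappa\ge0$, $\cE(\kappa)$ is the supremum of $a-\tau\kappa$ over all minorants.

(c) If $\cE(\kappa)<\infty$, there is a minimizer such that, with $\Pi=\Pi(X)$, $D=Y\Pi^{-1}$, $H_a=H+D$ and $S=H_a\Pi H_a^\top+V$,
\begin{equation}
Z=V+D\Pi D^\top,\quad X=\Pi-\Pi H_a^\top S^{-1}H_a\Pi. \label{eq:tight}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:prog}.
\end{proof}

\section{Passive Detection}\label{sec:passive}
We construct two statistics. The first, $g_T$, tries to predict the residues and serves as the detector. The second, $\phi_T$, tries to predict the watermark from the outputs and is used only in the analysis. We will show that no causal attack keeps both small.

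Both are mixtures of likelihood ratios, as in \cite{Robbins}. The parameter is $\theta=(\ell,\Theta,W)$, where $\ell\ge1$ is an order, $\Theta$ is a matrix of regression coefficients, and $W\succ0$. Call a prior on $\theta$ \emph{rich} if, for each $\ell$, it gives positive mass to every nonempty open set of pairs $(\Theta,W)$. Positive weights on all rational parameters are an example. Signals are zero at negative times.

Fix a rich prior $\varpi$ with an atom, of mass $\varpi_0>0$, at $(1,0,2I)$. With $b_k^\ell=(z_{k-\ell:k-1},\omega_{k-\ell:k-1})$, define
\begin{equation*}
g_T=\log\int\prod_{k=0}^T\frac{\varphi_W(z_k-\Theta b_k^\ell)}{\varphi_I(z_k)}\,\varpi(d\theta).
\end{equation*}
For fixed $\omega$ and $\theta$, the product of the numerators is a probability density in $z_{0:T}$. Hence
\begin{equation}
\int e^{g_T}\,d\mathbb{D}^0_T=1\quad\text{for every }\omega. \label{eq:gone}
\end{equation}
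The atom gives
\begin{equation}
g_T\ge\log\varpi_0+\frac14\sum_{k=0}^T|z_k|^2-\frac{m(T+1)}{2}\log2. \label{eq:energy}
\end{equation}

For the second statistic, choose $M$ so that $F_0=F-MH$ is stable. Complete $[F\ \,G]$ to a square matrix
\begin{equation*}
U=\begin{bmatrix}F&G\\U_1&U_2\end{bmatrix},\qquad|\det U|=1.
\end{equation*}
Run the observer $\nu_k=r_k-H\hat\xi_k$, $\hat\xi_{k+1}=F\hat\xi_k+M\nu_k$ from $\hat\xi_0=0$. The signals $\nu$ and $\hat\xi$ are functions of $y$ alone. Put $e_k=\xi_k-\hat\xi_k$ and $\eta_k=U_1e_k+U_2\omega_k$. By \eqref{eq:red},
\begin{gather}
e_{k+1}=F_0e_k+G\omega_k-Mz_k,\quad\nu_k=z_k+He_k,\label{eq:obs}\\
\begin{bmatrix}e_{k+1}+M\nu_k\\ \eta_k\end{bmatrix}=U\begin{bmatrix}e_k\\ \omega_k\end{bmatrix}.\label{eq:U}
\end{gather}

Let $T\ge d$. The covariance $\Sigma_d$ of $\xi_d$ is positive definite by controllability, so $(\xi_d,\omega_{d:T})$ has the density
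\begin{equation*}
f^0_T=\varphi_{\Sigma_d}(\xi_d)\prod_{k=d}^T\varphi_I(\omega_k).
\end{equation*}
Let $f$ be the probability density on $\mathbb{R}^d$ proportional to $(1+|e|^2)^{-d}$. With $c_k^\ell=(e_{k+1},\nu_{k-\ell:k})$ and a rich prior $\varpi'$ of the appropriate dimensions, define
\begin{equation*}
f^1_T=f(e_{T+1})\int\prod_{k=d}^T\varphi_W(\eta_k-\Theta c_k^\ell)\,\varpi'(d\theta),
\end{equation*}
and set $\phi_T=f^1_T/f^0_T$.

Fix $y_{0:T}$. By \eqref{eq:U}, the map $(\xi_d,\omega_{d:T})\mapsto(\eta_{d:T},e_{T+1})$ is a volume preserving affine bijection, and $e_{k+1}$ is a function of $(\eta_{k+1:T},e_{T+1})$. Integrating $f^1_T$ over $\eta_d,\dots,\eta_T,e_{T+1}$, in this order, therefore gives $1$. Writing $\mathbb{P}_\omega$ for the law of $\omega$, we obtain
\begin{equation}
\int\phi_T\,d\mathbb{P}_\omega=1\quad\text{for every }y_{0:T}. \label{eq:phione}
\end{equation}
Predicting backward in time in this way lets $\phi_T$ register the information needed to track unstable modes of $F$.

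\begin{lemma}\label{lem:path}
Under any causal attack, almost surely, every minorant $(a,\tau)$ satisfies
\begin{equation*}
\liminf_{T\to\infty}\frac{g_T+\tau\log(1+\phi_T)}{T+1}\ge a.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

We can now prove Theorem \ref{thm:main}(i).

\begin{proof}
The Donsker--Varadhan inequality \cite{DE} states that
\begin{equation*}
\int u\,d\mathbb{D}\le D_{KL}(\mathbb{D}\|\mu)+\log\int e^u\,d\mu
\end{equation*}
for probability measures $\mathbb{D},\mu$ and measurable $u$ bounded below. Let $\Phi_T=\int\phi_T\,d\mu_T$, a function of $\omega$. Using \eqref{eq:gone}, we get
\begin{align*}
\E[g_T\mid\omega]&\le(T+1)IF_T,\\
\E[\log(1+\phi_T)\mid\omega]&\le(T+1)\mathcal{L}_T+\log(1+\Phi_T).
\end{align*}
By \eqref{eq:phione}, $\E\Phi_T=1$. Markov's inequality and the Borel--Cantelli lemma give $\Phi_T\le T^2$ for all large $T$, almost surely.

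The ratios in Lemma \ref{lem:path} are bounded below by a constant, by \eqref{eq:energy}. The conditional Fatou lemma now yields, for each minorant,
\begin{equation*}
\liminf_T\,(IF_T+\tau\mathcal{L}_T)\ge a\quad\text{almost surely.}
\end{equation*}
If the leakage is at most $\kappa$, then $\liminf_TIF_T\ge a-\tau\kappa$ almost surely. By Lemma \ref{lem:prog}(b), a sequence of minorants gives the first claim. For the second, take $\mu_T$ to be the marginal law of $y_{0:T}$. Fatou's lemma gives $\liminf_T(\E[IF_T]+\tau\E\mathcal{L}_T)\ge a$, and we conclude in the same way.
\end{proof}

A detector is a function of $(y_{0:T},\omega)$. Let $\alpha_T$ and $\beta_T$ be its probabilities of raising an alarm in normal operation and under attack.

\begin{theorem}\label{thm:det}
Let $\kappa\ge0$ and $0<\gamma<\cE(\kappa)$. The detector that raises an alarm when $g_T\ge(T+1)\gamma$ has $\alpha_T\le e^{-(T+1)\gamma}$ for every $T$. It has $\beta_T\to1$ under every causal attack with typical leakage at most $\kappa$.
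\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:gone} and Markov's inequality. For the second, choose a minorant and $\delta>0$ with $a-\delta-\tau(\kappa+3\delta)\ge\gamma$. On the set where $i_T\le(T+1)(\kappa+\delta)$, the joint law of $(\omega,y_{0:T})$ is at most $e^{(T+1)(\kappa+\delta)}\,\mathbb{P}_\omega\otimes\mu_T$. So \eqref{eq:phione} gives
\begin{equation*}
\Pr\big(\phi_T>e^{(T+1)(\kappa+2\delta)}\big)\le o(1)+e^{-(T+1)\delta}.
\end{equation*}
Thus $\log(1+\phi_T)\le(T+1)(\kappa+3\delta)$ with probability tending to one. By Lemma \ref{lem:path}, also $g_T+\tau\log(1+\phi_T)\ge(T+1)(a-\delta)$ with probability tending to one. Together these imply $g_T\ge(T+1)\gamma$.
\end{proof}

The statistic $g_T$ depends on neither the attack nor $\kappa$. A bound on mean leakage would not suffice in Theorem \ref{thm:det} when $\kappa>0$. The adversary could toss a coin at time $0$, imitate normal operation perfectly with a small fixed probability, and ignore the watermark otherwise.

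\section{Stealthy Adversarial Behavior}\label{sec:stealthy}
Suppose $\cE(\kappa)<\infty$. Take the minimizer of Lemma \ref{lem:prog}(c) and let $K_a=\Pi H_a^\top S^{-1}$. The adversary observes
\begin{equation*}
o_k=H_a\xi_k+n_k,
\end{equation*}
where the $n_k$ are IID $\mathcal{N}(0,V)$ and independent of $\omega$. Starting from $\chi_0=0$, it computes
\begin{equation}
\begin{gathered}
\sigma_k=o_k-H_a\chi_k,\qquad r_k=H\chi_k+\sigma_k,\\
\chi_{k+1}=F(\chi_k+K_a\sigma_k),
\end{gathered}\label{eq:attack}
\end{equation}
and reports $y_k=C\check x_k+\mathcal{P}^{1/2}r_k$. The attack is causal because $\xi_k$ depends only on $\omega_{0:k-1}$. The sequences $o_{0:T}$ and $y_{0:T}$ determine each other, so they carry the same information about $\omega$.

\begin{theorem}\label{thm:attack}
If $\cE(\kappa)<\infty$, the attack \eqref{eq:attack} has the properties stated in Theorem \ref{thm:main}(ii). Moreover, if $\gamma>\cE(\kappa)$, then any detectors with $\alpha_T\le e^{-(T+1)\gamma}$ have $\beta_T\to0$ under this attack.
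\end{theorem}
\begin{proof}
Let $\tilde\xi_k=\xi_k-\chi_k$ and $F_a=F(I-K_aH_a)$. Then
\begin{gather*}
\tilde\xi_{k+1}=F_a\tilde\xi_k+G\omega_k-FK_an_k,\\
\sigma_k=H_a\tilde\xi_k+n_k,\qquad z_k=D\tilde\xi_k+n_k .
\end{gather*}
By \eqref{eq:tight},
\begin{equation*}
\Pi=F_a\Pi F_a^\top+GG^\top+FK_aVK_a^\top F^\top .
\end{equation*}
If $v^*F_a=\lambda v^*$ with $|\lambda|\ge1$, this equation forces $v^*G=0$ and $v^*FK_a=0$. Then $v^*F=\lambda v^*$, and controllability gives $v=0$. Hence $F_a$ is stable. The covariances of $\tilde\xi_k$, $\sigma_k$ and $z_k$ therefore converge to $\Pi$, $S$ and $Z$.

The map $y_{0:T}\mapsto\sigma_{0:T}$ is an affine bijection that does not involve $\omega$. Let $\mu_T$ be the law of $y_{0:T}$ under which the $\sigma_k$ are IID $\mathcal{N}(0,S)$. With $\Lambda_T=\log(d\mathbb{D}^a_T/d\mathbb{D}^0_T)$, we have
\begin{equation*}
\Lambda_T=\sum_{k=0}^T\log\frac{\varphi_V(n_k)}{\varphi_I(z_k)},\qquad
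i_T=\sum_{k=0}^T\log\frac{\varphi_V(n_k)}{\varphi_S(\sigma_k)}.
\end{equation*}
Equation \eqref{eq:tight} gives $\det S/\det V=\det\Pi/\det X$. Consequently
\begin{equation}
\frac{\E\Lambda_T}{T+1}\to\cE(\kappa),\qquad\frac{\E\, i_T}{T+1}\to\psi(X)\le\kappa. \label{eq:means}
\end{equation}

Up to constants, $\Lambda_T$ and $i_T$ are quadratic forms in a standard Gaussian vector of dimension $O(T)$. Their symmetric matrices $N_T$ have bounded operator norm because $F_a$ is stable. The fourth central moment of such a form is $12(\tr N_T^2)^2+48\tr N_T^4=O(T^2)$. By Jensen's inequality the same bound holds for $\E[\Lambda_T\mid\omega]=(T+1)IF_T$ and $\E[i_T\mid\omega]=(T+1)\mathcal{L}_T$. Hence, in $L^4$ and, by the Borel--Cantelli lemma, almost surely,
\begin{equation*}
\frac{\Lambda_T}{T+1},\ IF_T\to\cE(\kappa),\qquad
\frac{i_T}{T+1},\ \mathcal{L}_T\to\psi(X).
\end{equation*}
This proves Theorem \ref{thm:main}(ii). Finally, for $\cE(\kappa)<\gamma'<\gamma$, a change of measure gives
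\begin{equation*}
\beta_T\le\Pr(\Lambda_T>(T+1)\gamma')+e^{(T+1)\gamma'}\alpha_T,
\end{equation*}
and both terms tend to zero.
\end{proof}

Theorems \ref{thm:det} and \ref{thm:attack} identify $\cE(\kappa)$ as the optimal false alarm exponent against typical leakage $\kappa$. The same attack shows that, in mean, no white watermark with covariance $\mathcal{Q}$ improves on the Gaussian one. A one step Gaussian optimality result for a different game, with an attack on the actuator channel, appears in \cite{HTG}.

\begin{corollary}
Let $\cE(\kappa)<\infty$. Replace $\omega$ by any zero mean sequence, independent of $(x_0,w,v,n)$, whose terms are uncorrelated and have covariance $I$. Then the attack \eqref{eq:attack} has mean leakage at most $\kappa$, and $\E[IF_T]\to\cE(\kappa)$.
\end{corollary}
\begin{proof}
The formulas for $\Lambda_T$ and $i_T$ are unchanged, and \eqref{eq:means} uses only first and second moments.
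\end{proof}

\section{Limits of Active Detection}\label{sec:active}
We now determine how much leakage a watermark tolerates. Since $(F,G,H)$ is minimal, the Riccati equation
\begin{equation}
\Pi^\star=F\big((\Pi^\star)^{-1}+H^\top H\big)^{-1}F^\top+GG^\top \label{eq:ric}
\end{equation}
has a unique positive definite solution, and this solution is stabilizing \cite{KSH}. Define
\begin{equation*}
\kappa^\star=\tfrac12\log\det(I+H\Pi^\star H^\top),\quad
h=\sum_{|\lambda|>1}\log|\lambda|,
\end{equation*}
where the sum runs over the eigenvalues of $F$ with multiplicity. If $\rho(F)<1$, let $\epsilon=\frac12\sum_{j\ge0}\|HF^jG\|_{\rm F}^2$, with $\|\cdot\|_{\rm F}$ the Frobenius norm. This agrees with \eqref{eq:eps} when $\rho(\mathcal{A})<1$.

\begin{theorem}\label{thm:shape}
(a) $\cE(\kappa)=0$ if and only if $\kappa\ge\kappa^\star$.

(b) If $\rho(F)<1$, then $\cE(0)=\epsilon$ and, as $\kappa\downarrow0$,
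\begin{equation*}
\cE(\kappa)=\epsilon-2\sqrt{\epsilon\kappa}+O(\kappa).
\end{equation*}

(c) If $\rho(F)\ge1$, then $\cE(\kappa)=\infty$ if and only if $\kappa\le h$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:shape}.
\end{proof}

The replay attack of \cite{WSKD} has leakage $0$, so part (b) and Theorem \ref{thm:main} contain the bound $\liminf_TIF_T\ge\epsilon$ proved there. Part (c) quantifies the observation of \cite{Mo09} that an unstable controller exposes a replay. If $\rho(F)\ge1$, then $IF_T\to\infty$ almost surely for every causal attack with leakage at most $h$. The threshold has the form familiar from the data rate theorem \cite{NE}, with the controller in place of the plant.

As an example, let $d=m=1$, scale $H$ to $1$, and let $h<\kappa\le\kappa^\star$. By convexity and part (a), $\cE$ is strictly decreasing where it is finite and positive, so the minimizer has $\psi(X)=\kappa$. Hence $\Pi=GG^\top/(1-F^2e^{-2\kappa})$. Put $c=\sqrt{(1-e^{-2\kappa})\Pi}$. By \eqref{eq:tight}, $V=e^{-2\kappa}S$ and $Z=S\mp2c\sqrt S+\Pi$. Minimizing over the sign and over $s=\sqrt S$ gives
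\begin{equation*}
\cE(\kappa)=\kappa+\frac{\Pi-cs}{2}-\log s,\qquad s=\frac{c+\sqrt{c^2+4}}{2}.
\end{equation*}
For $F=0$ this is Shannon's sphere packing exponent for the Gaussian channel \cite{Shannon}. For $F=1/2$ and $GG^\top=3/4$ we have $\epsilon=1/2$, $\kappa^\star\approx0.312$, and the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\kappa$&0&0.01&0.05&0.1&0.2\\\hline
$\cE(\kappa)$&0.500&0.361&0.207&0.112&0.025
\end{tabular}
\end{center}
Here a leak of $0.01$ nats per step removes more than a quarter of the guaranteed exponent.

\section{Conclusion}\label{sec:conclusion}
For a linear Gaussian loop with a Gaussian watermark, we found the least information flow and the optimal false alarm exponent over all causal attacks with a given leakage rate. The results are asymptotic, and they concern watermarks drawn independently of the measurements. The extremal attack overwrites every sensor and uses an analog observation of the watermark. For an adversary confined to some of the sensors, or to a finite set of messages, the lower bounds remain valid, but we do not claim that they are attained.

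\appendices

\section{Proof of Lemma \ref{lem:prog}}\label{app:prog}
\begin{proof}
We use the matrices $M$, $F_0$ and $U$ of Section \ref{sec:passive}.

(a) The matrix $U\diag(X,I_p)U^\top$ has determinant $\det X$ and upper left block $\Pi(X)$. If $\Gamma(X)$ denotes the Schur complement of this block, then
\begin{equation}
\psi(X)=-\tfrac12\log\det\Gamma(X). \label{eq:schur}
\end{equation}
Schur complements are concave and nondecreasing on positive definite matrices. So $\psi$ is convex and nonincreasing, and the program is convex. The stated condition is necessary for feasibility by \eqref{eq:c2}. Given such an $X$, take $V=I$, $Y=-HX$ and $Z=I+HXH^\top$. Then $\Omega=JXJ^\top+\diag(I,\Pi(X)-X)$, and all constraints hold.

(b) We first show that the feasible points with objective at most a given constant form a compact set. Since $Z\succeq V$, the objective is at least $\frac12(\tr Z-m-\log\det Z)$. This bounds $Z$. It follows that $V$ is bounded and that $\det V$ is bounded away from zero.

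Write $\Pi=\Pi(X)$. Since $[-M\ \,F_0]J=F$, constraint \eqref{eq:c2} gives, for every $t>0$,
\begin{equation*}
\Pi\preceq(1+t)F_0\Pi F_0^\top+(1+t^{-1})MZM^\top+GG^\top.
\end{equation*}
Choose $t$ with $(1+t)\rho(F_0)^2<1$ and iterate. This bounds $\Pi$, hence $X$, and also $Y$ because $\Omega\succeq0$.

The eigenvalues of $X^{-1}\Pi$ are at least $1$ and have product at most $e^{2\kappa}$. So $X\succeq e^{-2\kappa}\Pi$. Substituting into the definition of $\Pi$ and iterating gives
\begin{equation}
\Pi\succeq\sum_{j\ge0}e^{-2\kappa j}F^jGG^\top(F^j)^\top. \label{eq:lower}
\end{equation}
The first $d$ terms have a positive definite sum. Thus $X$ stays away from singular matrices, and compactness follows.

Consequently finite infima are attained and $\cE$ is lower semicontinuous. It is nonincreasing, and it is convex by (a). It is finite somewhere, because $X=\Sigma_d$ satisfies $X\preceq\Pi(X)$. So $\cE$ is the supremum of the affine functions $a-\tau\kappa$ below it, and these have $\tau\ge0$. Since $\cE=\infty$ for $\kappa<0$, a value $\tau=0$ may be replaced by any small $\tau>0$.

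(c) Among the minimizers choose one with largest $\tr X$. Constraint \eqref{eq:c1} is equivalent to $V\preceq Z-D\Pi D^\top$, and minimality forces equality. Congruence by $\left[\begin{smallmatrix}I&H\\0&I\end{smallmatrix}\right]$ then turns \eqref{eq:c2} into
\begin{equation}
\begin{bmatrix}S&H_a\Pi\\ \Pi H_a^\top&\Pi-X\end{bmatrix}\succeq0. \label{eq:cong}
\end{equation}
Hence $X\preceq X':=\Pi-\Pi H_a^\top S^{-1}H_a\Pi$, and $\Omega\succeq JX'J^\top$. Replace $X$ by $X'$, keeping $Z$, $Y$ and $V$. This does not decrease $\Omega$ and does not increase $\psi$, so the new point is again a minimizer. Maximality of the trace gives $X=X'$.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:path}
\begin{proof}
We extract a feasible point of \eqref{eq:prog} from the sample covariances of a single path.

\emph{Step 1: an event of probability one.} For each $j\ge0$, the average $\frac1{T+1}\sum_{k=j}^T\omega_k\omega_{k-j}^\top$ converges almost surely, to $I$ if $j=0$ and to $0$ otherwise.

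Fix $j\ge0$, a coordinate $z'_k$ of $z_{k-j}$, and a coordinate $\omega'_k$ of $\omega_k$. By \eqref{eq:red}, $z'_k$ is a function of $(y_{0:k},\omega_{0:k-1})$. Causality and successive conditioning give
\begin{equation*}
\E\exp\sum_{k=0}^T\Big(tz'_k\omega'_k-\frac{t^2}{2}(z'_k)^2\Big)=1
\end{equation*}
for each $T$ and each real $t$. Take $t=\pm T^{-1/2}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely, for all large $T$,
\begin{equation}
\Big|\sum_{k=0}^Tz'_k\omega'_k\Big|\le\frac{1}{2\sqrt T}\sum_{k=0}^T|z_k|^2+2\sqrt T\log T. \label{eq:mart}
\end{equation}
Fix an outcome for which these countably many statements hold. The rest of the proof concerns this outcome.

Suppose the claim fails for a minorant $(a,\tau)$. Both $g_T/(T+1)$ and $\log(1+\phi_T)/(T+1)$ are bounded below. Along some subsequence they therefore converge to finite limits $\gamma_0$ and $\kappa_0$ with
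\begin{equation}
\gamma_0+\tau\kappa_0<a. \label{eq:contra}
\end{equation}
By \eqref{eq:energy}, $\sum_{k=0}^T|z_k|^2=O(T)$ on this subsequence.

\emph{Step 2: a stationary limit.} For each $T$, set $z_k$ and $\omega_k$ to zero outside $0\le k\le T$. Extend $e$, $\nu$ and $\eta$ to all integers by \eqref{eq:obs} and $\eta_k=U_1e_k+U_2\omega_k$, with $e_k=0$ for $k\le0$. This changes none of the values used in $g_T$ or $\phi_T$. With $s_k=(z_k,\omega_k)$, the sample covariances
\begin{equation*}
\frac1{T+1}\sum_{k\in\mathbb{Z}}s_{k+j}s_k^\top,\qquad j\in\mathbb{Z},
\end{equation*}
form a positive semidefinite sequence and are bounded uniformly in $j$ and $T$. Pass to a further subsequence along which all of them converge. The limit is the covariance sequence of a zero mean stationary Gaussian process $(\bar z_k,\bar\omega_k)_{k\in\mathbb{Z}}$. By Step 1, and in particular \eqref{eq:mart}, $\bar\omega_0$ has covariance $I$ and is independent of $(\bar z_{\le0},\bar\omega_{<0})$.

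Since $F_0$ is stable, $e$, $\nu$ and $\eta$ are obtained from $(z,\omega)$ by filters with absolutely summable impulse responses. In particular $|e_{T+1}|^2=O(T)$. Apply the same filters to $(\bar z,\bar\omega)$ to obtain $\bar e$, $\bar\nu$ and $\bar\eta$, which satisfy \eqref{eq:obs} and \eqref{eq:U}. By dominated convergence, all joint sample covariances of the five signals converge to the covariances of the barred processes. Define the deterministic matrices
\begin{align*}
V&=\Cov(\bar z_0\mid\bar z_{<0},\bar\omega_{<0}),\\
\Gamma&=\Cov(\bar\eta_0\mid\bar e_1,\bar\nu_{\le0}),\\
X&=\Cov(\bar e_0\mid\bar\nu_{\le0}),\\
\Omega&=\Cov((\bar z_0,\bar e_0)\mid\bar\nu_{<0}),
\end{align*}
and let $Z$ and $Y$ be the upper blocks of $\Omega$.

\emph{Step 3: lower bounds on the mixtures.} Write $|x|_W^2=x^\top W^{-1}x$. For each $\theta$, the average $\frac1{T+1}\sum_{k=0}^T\log\varphi_W(z_k-\Theta b_k^\ell)$ is at least
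\begin{equation*}
-\frac12\log\det(2\pi W)-\frac1{2(T+1)}\sum_{k\in\mathbb{Z}}|z_k-\Theta b_k^\ell|_W^2,
\end{equation*}
because enlarging the range of summation only adds nonnegative terms to the sum. For fixed $\ell$ this expression converges, uniformly on compact sets of $(\Theta,W)$, to the continuous function
\begin{equation}
-\tfrac12\log\det(2\pi W)-\tfrac12\E|\bar z_0-\Theta\bar b_0^\ell|_W^2 . \label{eq:lim}
\end{equation}
Every neighborhood of $\theta$ has positive prior mass. Restricting the mixture to small neighborhoods shows that $\gamma_0$ is at least \eqref{eq:lim} plus $\frac m2\log2\pi+\frac12\E|\bar z_0|^2$, for every $\theta$. Choose $\Theta$ by least squares and let $\ell\to\infty$, so that the residual covariance decreases to $V$. Taking the supremum over $W$ gives
\begin{equation}
\gamma_0\ge\tfrac12\big(\E|\bar z_0|^2-m-\log\det V\big). \label{eq:gam}
\end{equation}
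The supremum is infinite if $V$ is singular, so $V\succ0$.

The same argument applies to the mixture in $f^1_T$, with $(\eta_k,c_k^\ell)$ in place of $(z_k,b_k^\ell)$. The $d$ missing factors do not affect the limit, and $\log f(e_{T+1})=O(\log T)$. Thus
\begin{equation*}
\liminf\frac{\log f^1_T}{T+1}\ge-\frac12\log\det(2\pi\Gamma)-\frac p2 .
\end{equation*}
By Step 1, $\log f^0_T/(T+1)\to-\frac p2\log2\pi-\frac p2$. Hence
\begin{equation}
\kappa_0\ge-\tfrac12\log\det\Gamma, \label{eq:kap}
\end{equation}
and in particular $\Gamma\succ0$.

\emph{Step 4: feasibility.} The variables $\bar e_0$ and $\bar\nu_{\le0}$ are functions of $(\bar z_{\le0},\bar\omega_{<0})$, so $\bar\omega_0$ is independent of them. By \eqref{eq:U},
\begin{equation}
\Cov((\bar e_1,\bar\eta_0)\mid\bar\nu_{\le0})=U\diag(X,I_p)U^\top. \label{eq:joint}
\end{equation}
The upper left block is $\Pi:=FXF^\top+GG^\top$. By stationarity, $\Pi$ is also the lower right block of $\Omega$.

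Further conditioning decreases a Gaussian covariance. The past $(\bar z_{<0},\bar\omega_{<0})$ determines $\bar\nu_{<0}$ and $\bar e_0$, and conditioning on it gives $\Omega\succeq\diag(V,0)$. Conditioning instead on $\bar\nu_{\le0}$, and using $\bar z_0=\bar\nu_0-H\bar e_0$, gives $\Omega\succeq JXJ^\top$. In particular $X\preceq\Pi$.

It remains to show that $X\succ0$. The matrix $\Gamma$ is the generalized Schur complement of $\Pi$ in \eqref{eq:joint}. Therefore
\begin{equation*}
\rank X+p=\rank\Pi+\rank\Gamma=\rank\Pi+p .
\end{equation*}
As $X\preceq\Pi$, the two matrices have the same range. By the definition of $\Pi$, this subspace is invariant under $F$ and contains the range of $G$. Controllability gives $X\succ0$.

Now \eqref{eq:schur} and \eqref{eq:kap} give $\psi(X)\le\kappa_0$, so $(X,Z,Y,V)$ is feasible at $\kappa_0$. Since $\E|\bar z_0|^2\ge\tr Z$, inequality \eqref{eq:gam} yields $\gamma_0\ge\cE(\kappa_0)\ge a-\tau\kappa_0$. This contradicts \eqref{eq:contra}.
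\end{proof}

\section{Proof of Theorem \ref{thm:shape}}\label{app:shape}
\begin{proof}
(a) At the minimizer of Lemma \ref{lem:prog}(c), the objective equals
\begin{equation*}
\tfrac12(\tr V-m-\log\det V)+\tfrac12\tr(D\Pi D^\top).
\end{equation*}
If it vanishes, then $V=I$ and $D=0$. By \eqref{eq:tight}, $X=(\Pi^{-1}+H^\top H)^{-1}$. So $\Pi$ solves \eqref{eq:ric}, and $\kappa\ge\psi(X)=\kappa^\star$. Conversely, take $X=((\Pi^\star)^{-1}+H^\top H)^{-1}$, $Z=V=I$ and $Y=0$. This point satisfies \eqref{eq:c1} and \eqref{eq:cong}, has $\psi(X)=\kappa^\star$, and has objective $0$.

(b) Let $t=\sqrt{\kappa/\epsilon}$. Consider the attack $r_k=tH\xi_k+n_k$, with $n_k$ IID $\mathcal{N}(0,I)$, and the reference law under which the $r_k$ are IID $\mathcal{N}(0,I)$. Since $\frac1{T+1}\sum_{k=0}^T|H\xi_k|^2\to2\epsilon$ almost surely, we have $\mathcal{L}_T\to t^2\epsilon=\kappa$ and $IF_T\to(1-t)^2\epsilon$. Theorem \ref{thm:main}(i) gives
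\begin{equation*}
\cE(\kappa)\le(\sqrt\epsilon-\sqrt\kappa)^2 .
\end{equation*}

For the lower bound, take the minimizer of Lemma \ref{lem:prog}(c). Iterating $\Pi\preceq F\Pi F^\top+GG^\top$ gives $\tr(H\Pi H^\top)\le2\epsilon$. From \eqref{eq:lower} we get
\begin{equation*}
\tr(H\Pi H^\top)\ge2\epsilon-2\kappa\epsilon_1,\quad
\epsilon_1=\sum_{j\ge0}j\|HF^jG\|_{\rm F}^2<\infty.
\end{equation*}
Let $\Xi=S^{-1/2}H_a\Pi^{1/2}$. By \eqref{eq:tight},
\begin{equation*}
\|\Xi\|_{\rm F}^2\le-\log\det(I-\Xi^\top\Xi)=2\psi(X)\le2\kappa.
\end{equation*}
Put $\Upsilon=\Xi\,\Pi^{1/2}H^\top$. By the Cauchy--Schwarz inequality, both $|\tr\Upsilon|$ and $\|\Upsilon\|_{\rm F}$ are at most $2\sqrt{\epsilon\kappa}$. Expanding $D=H_a-H$ in \eqref{eq:tight} gives
\begin{equation*}
\tr Z=\tr S-2\tr(S^{1/2}\Upsilon)+\tr(H\Pi H^\top).
\end{equation*}
We have $V\preceq S$, and $s^2-1-2\log s\ge(s-1)^2$ for $s>0$. Applying the latter to the eigenvalues of $S^{1/2}$ and completing the square, we obtain
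\begin{align*}
2\cE(\kappa)&\ge\|S^{1/2}-I\|_{\rm F}^2-2\tr(S^{1/2}\Upsilon)+\tr(H\Pi H^\top)\\
&\ge\tr(H\Pi H^\top)-2\tr\Upsilon-\|\Upsilon\|_{\rm F}^2\\
&\ge2\epsilon-4\sqrt{\epsilon\kappa}-(2\epsilon_1+4\epsilon)\kappa .
\end{align*}
Both bounds hold for all $\kappa\ge0$, which proves (b).

(c) Choose coordinates in which $F$ is block lower triangular and its leading block $F_u$ carries exactly the eigenvalues of modulus at least $1$. Let $G_u$ be the corresponding rows of $G$. Controllability gives $G_u\ne0$. Let $0\prec X\preceq\Pi(X)$, and let $X_u$ be the leading block of $X$. By monotonicity of Schur complements,
\begin{equation*}
e^{2\psi(X)}\ge\frac{\det(F_uX_uF_u^\top+G_uG_u^\top)}{\det X_u}>(\det F_u)^2=e^{2h}.
\end{equation*}
By Lemma \ref{lem:prog}(a), the program is infeasible for $\kappa\le h$.

For $0<s\le1$, let $\Pi_s$ solve \eqref{eq:ric} with $H$ replaced by $H_s=\sqrt s\,H$. Put $S_s=I+H_s\Pi_sH_s^\top$ and $X_s=(\Pi_s^{-1}+H_s^\top H_s)^{-1}$. Then $X_s\preceq\Pi_s=\Pi(X_s)$ and $\psi(X_s)=\frac12\log\det S_s$. With $K_s=F\Pi_sH_s^\top S_s^{-1}$, the matrix $F-K_sH_s$ is stable. The Kalman spectral factorization \cite{KSH} states that
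\begin{equation*}
I+s\,\mathcal{G}\mathcal{G}^*=\mathcal{W}S_s\mathcal{W}^*,\quad
\mathcal{W}(\zeta)=I+H_s(\zeta I-F)^{-1}K_s,
\end{equation*}
on the unit circle away from the eigenvalues of $F$. Since $\det\mathcal{W}(\zeta)=\det(\zeta I-F+K_sH_s)/\det(\zeta I-F)$, Jensen's formula gives
\begin{equation*}
\psi(X_s)=h+\frac1{4\pi}\int_0^{2\pi}\log\det\big(I+s\,\mathcal{G}\mathcal{G}^*\big)(e^{\mathrm{i}\vartheta})\,d\vartheta .
\end{equation*}
The integral is finite at $s=1$, and it tends to $0$ as $s\downarrow0$ by dominated convergence. Hence the program is feasible for every $\kappa>h$.
\end{proof}

\end{document}
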